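\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Diag}{Diag}

\title{A Convex Comparison Theorem for Random Rotations with Finite-Sample Theory for the Square-Root Clustered Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes a counterpart of Gordon's comparison theorem for convex programs that contain a uniformly random rotation in place of a Gaussian matrix. We replace the constraint $k=Oh$, where $O$ is a Haar orthogonal matrix of order $p$, by two second-order cone constraints that involve only two random unit vectors. For every closed convex objective, the law of the primal--dual solution, weighted by the sine of the angle between its primal and dual parts, is at most $\sqrt{2\pi p}$ times the law of the auxiliary solution. The inequality holds for all Borel events and needs no separability, smoothness or strong convexity. We apply it to penalized regression with a rotation-invariant design of prescribed spectrum, where earlier error formulas were asymptotic and concerned separable penalties. For the square-root clustered Lasso with linear sparsity and noise-level-free tuning, we determine the estimation and prediction errors up to a relative error of order $\sqrt{(\log p)/n}$. We also obtain an entrywise bound that yields recovery of the support and the clusters.
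\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in high-dimensional regression is to find how large the error of a penalized estimator actually is, and how it is spread over the coefficients. Consider the linear model
\begin{equation}\label{model}
y=X\beta^0+\sigma\epsilon,
\end{equation}
with design $X\in\R^{n\times p}$, unknown coefficients $\beta^0\in\R^p$ and unknown noise level $\sigma>0$. Following \citet{belloni}, one can avoid tuning to $\sigma$ by solving
\begin{equation}\label{est}
\min_{\beta\in\R^p}\Big\{\frac1{\sqrt n}\|y-X\beta\|+\cP(\beta)\Big\}
\end{equation}
with a convex penalty $\cP$. Recently, \citet{wang} proposed the square-root clustered Lasso (SRCL), which is \eqref{est} with the penalty of \citet{she},
\begin{equation}\label{cl}
\cP(\beta)=\lambda_1\|\beta\|_1+\lambda_2\sum_{i<j}|\beta_i-\beta_j|.
\end{equation}
They bounded its prediction error from above in terms of a compatibility constant. They left support recovery and the distribution of the estimator for future work.

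For Gaussian designs, the standard route to such questions is the inequality of \citet{gordon}, in the convex form due to \citet{stojnic} and \citet{toh}. It replaces the random matrix by two random vectors, and it underlies the finite-sample theory of the Lasso \citep{miolane,cmw}. It accepts any convex penalty, which matters here because \eqref{cl} is not separable. Its limitation is that the design must have a Gaussian factor, and this restricts the spectra that can occur.

The usual model without this limitation is $X=\sqrt n\,DO$, where $D$ is an arbitrary matrix and $O$ is a Haar orthogonal matrix. To our knowledge, no analogue of Gordon's theorem has been available for it. The conic kinematic formula decides whether two randomly rotated cones meet \citep{almt}, and designs with orthonormal rows can be reduced to the Gaussian case \citep{th}. For general spectra, error formulas were predicted by the replica method; see \citet{vkc}. They were proved by \citet{gak} and \citet{lisur} by showing that vector approximate message passing \citep{vamp} converges to the estimator. These results are asymptotic and concern separable penalties. State evolution is also known for nonseparable denoisers \citep{fletcher}, but it describes a fixed number of iterations and not the minimizer.

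In this paper, we supply the missing comparison. Let $F$ be any proper closed convex function on $\R^p\times\R^p$. We compare
\begin{equation}\label{PO}
\min_{h,k}\big\{F(h,k)\ \big|\ k=Oh\big\}
\end{equation}
with the convex auxiliary problem
\begin{equation}\label{AO}
\min_{h,k}\big\{F(h,k)\ \big|\ \|P_u^\perp h\|\le\ip vk,\ \ \|P_v^\perp k\|\le\ip uh\big\},
\end{equation}
where $u$ and $v$ are independent uniform unit vectors. Let $\widehat\pi$ and $\widetilde\pi$ be their primal--dual solutions, and let $\widehat h$ and $\widehat z$ be the minimizer and the multiplier in \eqref{PO}. Theorem~\ref{thm:main} states that, for every Borel function $\Psi\ge0$,
\[
\E\big[\Psi(\widehat\pi)\sin(\widehat h,\widehat z)\big]\le\sqrt{2\pi p}\;\E\,\Psi(\widetilde\pi).
\]
Gordon's theorem compares optimal values, whereas this inequality compares the solutions themselves. We deduce that the estimator \eqref{est} behaves, at a near-parametric rate, like the proximal mapping of $\cP$ applied to $\beta^0$ plus isotropic noise, provided that five scalar equations have a nondegenerate solution (Theorem~\ref{thm:reg}). We then verify this condition for SRCL (Theorem~\ref{thm:srcl}).

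Three earlier ideas enter the proof. Computing the law of a minimizer by changing variables in its optimality conditions is the Kac--Rice method, which \citet{ams} used to obtain bounds of exponential order for Gaussian designs. The orthogonality of the minors of a Haar matrix is taken from \citet{mss}. The form of \eqref{AO} was suggested by the fixed points of the algorithm of \citet{vamp}.

The rest of the paper proceeds as follows. Section~\ref{sec:pre} collects facts from convex analysis and on Haar matrices. Section~\ref{sec:comp} proves the comparison theorem. Section~\ref{sec:reg} applies it to \eqref{est}, and Section~\ref{sec:srcl} treats the clustered Lasso penalty. Section~\ref{sec:con} closes with some remarks.

\medskip\noindent\textbf{Notation.}
We assume $p\ge3$ and put $m:=p-2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_u^\perp$ is the projection onto $u^\perp$. We write $\sin(h,z)$ for the sine of the angle between $h$ and $z$, and set it to zero if either vector vanishes. The area of the unit sphere $\mathbb S^{j}\subset\R^{j+1}$ is $A_j$. A frame is a $p\times2$ matrix with orthonormal columns. For a square matrix $O$, $L_O$ is the matrix obtained by stacking the identity on top of $O$. Haar measure always refers to the full orthogonal group.

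\section{Preliminaries}\label{sec:pre}

\subsection{Basic Concepts from Convex Analysis}

Firstly, let $F$ be a proper closed convex function and let $t>0$. Every point $x$ can be written uniquely as $x=\theta+t\eta$ with $\eta\in\partial F(\theta)$. Then $\Prox_{tF}(x)=\theta$, and the Moreau envelope $\Phi_{tF}$ has gradient $\eta$ at $x$. The proximal mapping is firmly nonexpansive, and $\nabla\Phi_{tF}$ is $1/t$-Lipschitz \citep{rw}. We call $F$ \emph{regular} if it is twice continuously differentiable and the eigenvalues of its Hessian stay in a compact subset of $(0,\infty)$.

Secondly, for a closed convex cone $\cK$, let $\cK^*:=\{\eta\mid\ip\theta\eta\ge0\ \forall\theta\in\cK\}$ and
\[
\cN(\cK):=\{(\theta,\eta)\in\cK\times\cK^*\mid\ip\theta\eta=0\}.
\]
Any two points of $\cN(\cK)$ satisfy
\begin{equation}\label{anti}
\ip{\theta-\bar\theta}{\eta-\bar\eta}=-\ip\theta{\bar\eta}-\ip{\bar\theta}\eta\le0.
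\end{equation}

\begin{definition}[KKT Pair]
A KKT pair of $(F,\cK)$ is a point $(\theta,\eta)\in\cN(\cK)$ with $\eta\in\partial F(\theta)$. Given an anchor $\theta_0$, the \emph{selected} KKT pair is the one nearest to $(\theta_0,0)$.
\end{definition}

On $\cK\times\cK^*$ we have $F(\theta)+F^*(\eta)\ge\ip\theta\eta\ge0$, with equality throughout exactly at KKT pairs. Hence the set of KKT pairs, when nonempty, is the closed convex set $\operatorname{argmin}_{\cK}F\times\operatorname{argmin}_{\cK^*}F^*$, and the selected pair is well defined. A regular $F$ has exactly one KKT pair. The following form of Tikhonov regularization will reduce everything to that case.

\begin{lemma}\label{lem:approx}
For every $F$ and $\theta_0$ there are regular functions $F_1,F_2,\dots$ with the following property. For every closed convex cone $\cK$, the KKT pair of $(F_j,\cK)$ converges to the selected pair of $(F,\cK)$ if that pair exists, and tends to infinity in norm otherwise.
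\end{lemma}

\begin{proof}
For $r\in(0,1)$, let $F^r:=(1-r^2)\Phi_{rF}+\frac r2\|\cdot-\theta_0\|^2$. This function is $r$-strongly convex and has a $1/r$-Lipschitz gradient. Its KKT pair has the form
\[
\big(\theta_r+r\eta_r,\ \eta_r+r(\theta_r-\theta_0)\big),\qquad\eta_r\in\partial F(\theta_r).
\]
Put $d_r:=(\theta_r-\theta_0,\eta_r)$. The displayed pair lies at distance $r\|d_r\|$ from $(\theta_r,\eta_r)$. Since $\cN(\cK)$ and the graph of $\partial F$ are closed, every finite limit point as $r\to0$ is a KKT pair of $(F,\cK)$. If there is no such pair, then $\|d_r\|\to\infty$.

Otherwise, let $(\bar\theta,\bar\eta)$ be the selected pair and $\bar d:=(\bar\theta-\theta_0,\bar\eta)$. By \eqref{anti} and the monotonicity of $\partial F$,
\[
0\ge\ip{\theta_r-\bar\theta+r\eta_r}{\eta_r-\bar\eta+r(\theta_r-\theta_0)}
\ge r\ip{d_r}{d_r-\bar d}-\tfrac{r^2}2\|d_r\|^2 .
\]
Thus $(1-r/2)\|d_r\|\le\|\bar d\|$, and the minimality of $\|\bar d\|$ forces $d_r\to\bar d$.

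Finally, convolve $F^r$ with a smooth probability density supported in the ball of radius $r^4$. The result is regular, and its gradient differs from $\nabla F^r$ by at most $r^3$. The minimizer over $\cK$ therefore moves by at most $r^2$, and the gradient at the minimizer by at most $2r$. Taking $r=1/(j+1)$ gives the required sequence.
\end{proof}

\subsection{Preliminary Results on Haar Matrices and Concentration}

For a positive definite $S\in\R^{2m\times2m}$, define $M_{ij}(S)$ by
\begin{equation}\label{Mij}
\det\big(I+S\Diag(xI_m,x'I_m)\big)=\sum_{i,j=0}^mM_{ij}(S)\,x^ix'^j .
\end{equation}
Thus $M_{ij}(S)>0$ is the sum of the principal minors that use $i$ of the first $m$ indices and $j$ of the last $m$ indices.

\begin{lemma}\label{lem:det}
If $O'$ is a Haar matrix of order $m$, then
\[
\E\det(L_{O'}^\top SL_{O'})=\sum_{i=0}^m\binom mi^{-1}M_{i,m-i}(S).
\]
\end{lemma}

\begin{proof}
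Let $l_J$ be the minor of $L_{O'}$ on a set $J$ of $m$ rows. By the Cauchy--Binet formula, the determinant equals $\sum_{J,J'}l_Jl_{J'}\det S_{JJ'}$. If $J$ consists of the rows $J_1$ of the identity and the rows $J_2$ of $O'$, then $l_J$ is, up to a fixed sign, the minor of $O'$ with rows $J_2$ and columns $J_1^c$.

Two different minors of $O'$ differ in some row or column. Changing the sign of that row or column preserves Haar measure and changes the sign of their product. Hence $\E\,l_Jl_{J'}=0$ for $J\ne J'$. The squared minors on a fixed set of columns sum to one and are identically distributed, so $\E\,l_J^2=\binom m{|J_1|}^{-1}$.
\end{proof}

We also use concentration on the sphere and in Gauss space \citep{ledoux}. Let $u,v$ be uniform on $\mathbb S^{p-1}$ and $\xi\sim N(0,I_n/n)$, all independent, with $n\ge p/K$. Every $1$-Lipschitz function $G$ of $(u,v,\xi)$ satisfies
\begin{equation}\label{conc}
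\PP(|G-\E G|>\delta)\le Ce^{-cp\delta^2},\qquad\delta>0,
\end{equation}
where $c,C>0$ depend only on $K$. Suppose that $Z_1,Z_2$ are vector-valued functions of $(u,v,\xi)$ with bounded Lipschitz constants and bounded second moments. Applying \eqref{conc} to $\|Z_1\pm Z_2\|$ shows that a bound of the same form holds for $G=\ip{Z_1}{Z_2}$ when $\delta\le1$.

\section{Comparison Analysis for Random Rotations}\label{sec:comp}

\subsection{Geometry of the Auxiliary Cone}

Write $\theta=(h,k)$, $\eta=(z,z')$ and $\pi=(\theta,\eta)$. Let $\cK_O$ and $\cK_{u,v}$ be the feasible sets of \eqref{PO} and \eqref{AO}. The first is a subspace, and
\begin{equation}\label{NO}
\cN(\cK_O)=\big\{\big((h,Oh),(z,-Oz)\big)\ \big|\ h,z\in\R^p\big\}.
\end{equation}
In the orthogonal coordinates $(\ip vk,P_u^\perp h)$ and $(\ip uh,P_v^\perp k)$, the second is a product of two second-order cones. In particular, $\cK_{u,v}^*=\cK_{u,v}$. Let $\cN^+_{u,v}\subset\cN(\cK_{u,v})$ consist of the pairs
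\begin{equation}\label{Nplus}
\theta=(au+be,\ ae'+bv),\qquad\eta=(\nu u-\mu e,\ \mu v-\nu e'),
\end{equation}
where $a,b,\mu,\nu>0$, and $e\perp u$ and $e'\perp v$ are unit vectors. These parameters are determined by the pair. With the frames $U=[u,e]$ and $U'=[e',v]$, the pair \eqref{Nplus} equals
\begin{equation}\label{frames}
\big((Ux_1,U'x_1),\ (Ux_2,-U'x_2)\big)
\end{equation}
for $x_1=(a,b)$ and $x_2=(\nu,-\mu)$. Every point of \eqref{NO} also has the form \eqref{frames}, with $U'=OU$. This is why the two problems can be compared. We introduce polar coordinates
\[
(a,b)=\rho_1(\cos\phi,\sin\phi),\qquad(\nu,\mu)=\rho_2(\cos\phi',\sin\phi'),\qquad\phi,\phi'\in(0,\pi/2),
\]
so that the angle between $h$ and $z$ is $\alpha=\phi+\phi'$.

Next, let $H\in\R^{2p\times2p}$ be positive definite. Complete two frames to orthogonal matrices $[U,U_\perp]$ and $[U',U'_\perp]$, and put
\[
V:=\begin{pmatrix}U&U_\perp&0\\U'&0&U'_\perp\end{pmatrix}.
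\]
Let $\Delta$ be the determinant of the leading $2\times2$ block of $V^\top HV$, and let $S$ be the Schur complement of that block. By \eqref{Mij}, the numbers $\Delta$ and $M_{ij}:=M_{ij}(S)$ do not depend on the completions. They are also unchanged when $(U,U')$ is replaced by $(UQ,U'Q)$ for an orthogonal $Q$ of order two. On $\cN^+_{u,v}$, we define the weight
\begin{equation}\label{weight}
W:=\kappa_p\,\frac{\cos(\phi-\phi')}{\sin\alpha}\cdot
\frac{\sum_{i+j=m}M_{ij}\,b^i\mu^{m-i}a^j\nu^{m-j}}{\sum_{i,j}M_{ij}\,b^i\mu^{m-i}a^j\nu^{m-j}},
\qquad\kappa_p:=\frac{(p-1)A_{p-1}}{A_{p-2}},
\end{equation}
and we set $W:=0$ elsewhere. Since $\kappa_p=2\sqrt\pi\,\Gamma(\frac{p+1}2)/\Gamma(\frac p2)\le\sqrt{2\pi p}$, we have
\begin{equation}\label{wbound}
0\le W\sin(h,z)\le\sqrt{2\pi p},
\end{equation}
whatever the matrix $H$.

\subsection{An Exact Identity for Regular Objectives}

For $\chi=(\chi_1,\chi_2)\in\R^{2p}\times\R^{2p}$, let $F_\chi(\theta):=F(\theta-\chi_1)+\ip{\chi_2}\theta$. The following result says that, for almost every such perturbation, the law of the solution of \eqref{PO} is exactly the law of the solution of \eqref{AO} reweighted by $W$.

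\begin{proposition}\label{prop:exact}
Let $F$ be regular, and let $\widehat\pi_\chi$ and $\widetilde\pi_\chi$ be the KKT pairs of $(F_\chi,\cK_O)$ and $(F_\chi,\cK_{u,v})$. Let $W_\chi$ be the weight \eqref{weight} at $\widetilde\pi_\chi$, with $H=\nabla^2F_\chi(\widetilde\theta_\chi)$. Then every Borel function $\Psi\ge0$ satisfies
\begin{equation}\label{exact}
\int\E\,\Psi(\chi,\widehat\pi_\chi)\,d\chi=\int\E\big[\Psi(\chi,\widetilde\pi_\chi)W_\chi\big]\,d\chi .
\end{equation}
\end{proposition}

\begin{proof}
Firstly, we change variables. For either cone $\cK$, the map
\[
(x,\pi)\longmapsto\chi=(\theta-x,\ \eta-\nabla F(x))
\]
is a bijection from $\R^{2p}\times\cN(\cK)$ onto $\R^{4p}$. Indeed, $\chi$ has this form exactly when $\pi$ is the KKT pair of $(F_\chi,\cK)$ and $x=\theta-\chi_1$. Suppose that a part of $\cN(\cK)$ is parametrized smoothly by $2p$ coordinates, with derivative matrices $\dot\theta$ and $\dot\eta$. The Jacobian of the map is then
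\[
\mathcal J=\left|\det\begin{pmatrix}-I&\dot\theta\\-H&\dot\eta\end{pmatrix}\right|=|\det(H\dot\theta-\dot\eta)|,\qquad H=\nabla^2F(x).
\]
Fix $x$ and put $\psi(\pi):=\Psi((\theta-x,\eta-\nabla F(x)),\pi)$. By Tonelli's theorem, it suffices to prove $I_1=I_2$, where
\[
I_1:=\E\int\psi\,\mathcal J\,dh\,dz,\qquad I_2:=\E\int\psi\,W\mathcal J\,da\,db\,d\mu\,d\nu\,de\,de'
\]
use the parametrizations \eqref{NO} and \eqref{Nplus}. Here $de$ and $de'$ are surface measures.

For independent uniform frames $U,U'$, let $\psi_i$ be the expectation of $\psi(\pi)\Delta M_{i,m-i}$, with $\pi$ given by \eqref{frames}. Since $(UQ,U'Q)$ has the same law as $(U,U')$, the function $\psi_i$ depends on $(x_1,x_2)$ only through their lengths $\rho_1,\rho_2$ and their angle $\alpha\in[0,\pi]$.

Secondly, we compute $I_1$. Here $H\dot\theta-\dot\eta=[HL_O,\,-L_{-O}]$. Multiplying on the left by $\left(\begin{smallmatrix}I&O^\top\\0&I\end{smallmatrix}\right)$ gives a block triangular matrix, so $\mathcal J=\det(L_O^\top HL_O)$. Write $h=Ux_1$ and $z=Ux_2$ with $x_1=\rho_1(1,0)$ and $x_2=\rho_2(\cos\alpha,\sin\alpha)$. Then $dh\,dz$ is the product of the uniform law of $U$ and the measure $A_{p-1}A_{p-2}\,d\Omega$, where
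\[
d\Omega:=(\rho_1\rho_2)^{p-1}\sin^m\!\alpha\;d\rho_1\,d\rho_2\,d\alpha .
\]
The frame $U'=OU$ is uniform and independent of $U$. Given both frames, $O=U'U^\top+U'_\perp O'U_\perp^\top$ with $O'$ a Haar matrix of order $m$. Since $L_O[U,U_\perp]=V\Diag(I_2,L_{O'})$, we have $\mathcal J=\Delta\det(L_{O'}^\top SL_{O'})$. Lemma~\ref{lem:det} yields
\begin{equation}\label{I1}
I_1=A_{p-1}A_{p-2}\sum_{i=0}^m\binom mi^{-1}\int\psi_i\,d\Omega .
\end{equation}

Thirdly, we compute the Jacobian on $\cN^+_{u,v}$. The columns of $U_\perp$ and $U'_\perp$ are orthonormal tangent bases for $e$ and $e'$. The columns of $H\dot\theta-\dot\eta$ that correspond to $(a,b)$, $e$ and $e'$ therefore form the matrix
\[
HV\Diag(I_2,bI_m,aI_m)+V\Diag(0,\mu I_m,\nu I_m).
\]
Up to sign, those that correspond to $(\nu,\mu)$ form $\binom{U}{-U'}$. Multiply on the left by the transpose of $\big[V,\binom0{U'}\big]$, whose determinant is $\pm1$. As $V^\top\binom U{-U'}=0$, the product is block triangular, and
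\begin{align*}
\mathcal J&=\big|\det\big(V^\top HV\Diag(I_2,bI_m,aI_m)+\Diag(0,\mu I_m,\nu I_m)\big)\big|\\
&=\Delta\det\big(S\Diag(bI_m,aI_m)+\Diag(\mu I_m,\nu I_m)\big)
=\Delta\sum_{i,j}M_{ij}\,b^i\mu^{m-i}a^j\nu^{m-j}.
\end{align*}
The last sum cancels the denominator in \eqref{weight}. Put $q:=b\nu/(a\mu+b\nu)$ and note that $a\mu+b\nu=\rho_1\rho_2\sin\alpha$. We obtain
\[
W\mathcal J=\kappa_p\frac{\cos(\phi-\phi')}{\sin\alpha}\,(\rho_1\rho_2\sin\alpha)^m\sum_{i=0}^m\Delta M_{i,m-i}\,q^i(1-q)^{m-i}.
\]

Finally, we integrate. Averaging over $u,v$ and integrating over $e,e'$ gives $A_{p-2}^2$ times the expectation over independent uniform frames. Moreover, $da\,db\,d\mu\,d\nu=\rho_1\rho_2\,d\rho_1\,d\rho_2\,d\alpha\,d\phi$. For fixed $\alpha\in(0,\pi)$, the angle $\phi$ runs from $\max\{0,\alpha-\pi/2\}$ to $\min\{\alpha,\pi/2\}$. On this interval,
\[
q=\frac{\sin\phi\cos(\alpha-\phi)}{\sin\alpha}\quad\text{increases from $0$ to $1$,}\qquad
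\frac{dq}{d\phi}=\frac{\cos(\phi-\phi')}{\sin\alpha}.
\]
Since $\psi_i$ does not depend on $\phi$, it follows that
\[
I_2=\kappa_pA_{p-2}^2\sum_{i=0}^m\int_0^1q^i(1-q)^{m-i}\,dq\int\psi_i\,d\Omega .
\]
The beta integral equals $(p-1)^{-1}\binom mi^{-1}$. By the definition of $\kappa_p$, $I_2$ coincides with \eqref{I1}.
\end{proof}

\subsection{The Comparison Theorem}

The bound \eqref{wbound} does not involve the Hessian, so it survives the passage to nonsmooth objectives.

\begin{theorem}[Comparison for Random Rotations]\label{thm:main}
Let $F:\R^{2p}\to(-\infty,+\infty]$ be proper, closed and convex, and fix an anchor. Let $O$ be a Haar matrix, and let $u,v$ be independent and uniform on $\mathbb S^{p-1}$. Let $\widehat\pi=((\widehat h,\widehat k),(\widehat z,\widehat z'))$ and $\widetilde\pi$ be the selected KKT pairs of \eqref{PO} and \eqref{AO}. Then every Borel function $\Psi:\R^{4p}\to[0,\infty]$ satisfies
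\begin{equation}\label{main}
\E\big[\Psi(\widehat\pi)\sin(\widehat h,\widehat z)\big]\le\sqrt{2\pi p}\;\E\,\Psi(\widetilde\pi),
\end{equation}
where each integrand is taken to be zero if the corresponding problem has no KKT pair.
\end{theorem}

\begin{proof}
Both sides are integrals of $\Psi$ against finite Borel measures on $\R^{4p}$. Such measures are regular, so we may assume that $\Psi$ is continuous with compact support. Then $\Psi(\pi)\sin(h,z)$ is lower semicontinuous.

Suppose first that $F$ is regular. Let $\varphi_j$ be probability densities on $\R^{4p}$ whose supports shrink to the origin. Apply \eqref{exact} to $\varphi_j(\chi)\Psi(\pi)\sin(h,z)$ and use \eqref{wbound} to get
\[
\int\varphi_j(\chi)\,\E\big[\Psi(\widehat\pi_\chi)\sin(\widehat h_\chi,\widehat z_\chi)\big]\,d\chi
\le\sqrt{2\pi p}\int\varphi_j(\chi)\,\E\,\Psi(\widetilde\pi_\chi)\,d\chi .
\]
By regularity, both KKT pairs are continuous in $\chi$. Fatou's lemma on the left and dominated convergence on the right give \eqref{main} as $j\to\infty$.

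For general $F$, apply this case to the functions $F_j$ of Lemma~\ref{lem:approx} and pass to the limit in the same way. A pair that tends to infinity eventually leaves the support of $\Psi$, which agrees with our convention. The same limit shows that the selected pairs are measurable.
\end{proof}

\noindent\textit{Remark.}
The sine cannot be omitted. For $F(h,k)=\|h-h_0\|^2+\|k\|^2$ with $h_0\ne0$, problem \eqref{PO} always gives $\widehat h=h_0/2$. Problem \eqref{AO} gives $\widetilde h=\ip u{h_0}_+u+P_u^\perp h_0/2$, which almost surely differs from $h_0/2$. In regression, the noise will allow us to remove the sine at a polynomial cost.

\medskip
Theorem~\ref{thm:main} has a consequence that requires no analysis of \eqref{AO}: the arc between the minimizer and the multiplier contains a typical direction.

\begin{corollary}\label{cor:arc}
For every closed $\mathcal A\subseteq\mathbb S^{p-1}$ and every $\delta>0$,
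\[
\PP\big(\sin(\widehat h,\widehat z)\ge\delta,\ \operatorname{cone}\{\widehat h,\widehat z\}\cap\mathcal A=\varnothing\big)\le\frac{\sqrt{2\pi p}}\delta\,\PP(u\notin\mathcal A).
\]
\end{corollary}

\begin{proof}
Every pair in \eqref{NO} satisfies $\|h\|=\|k\|$ and $\|z\|=\|z'\|$. By \eqref{main}, it suffices to show that $u\in\operatorname{cone}\{h,z\}$ for every pair in $\cN(\cK_{u,v})$ that satisfies these equalities and has $\sin(h,z)>0$.

Put $a=\ip uh$, $b=\ip vk$, $\nu=\ip uz$ and $\mu=\ip v{z'}$. The first equality says that the slacks $a^2-\|P_v^\perp k\|^2$ and $b^2-\|P_u^\perp h\|^2$ agree. If they were positive, $\theta$ would be interior to the cone and $\eta$ would vanish. Hence $\|P_u^\perp h\|=b$, and likewise $\|P_u^\perp z\|=\mu$. Complementarity in the first second-order cone gives $\ip{P_u^\perp h}{P_u^\perp z}=-b\mu$, so $\mu h+bz=(a\mu+b\nu)u$. Since $h$ and $z$ are linearly independent, $(b,\mu)\neq(0,0)$ and this vector is nonzero.
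\end{proof}

Both results apply to regression with any convex loss $\mathcal L$, any convex penalty and any noise independent of the design $X=\sqrt n\,DO$. One conditions on the noise and takes $F(h,k)=\cP(\beta^0+h)+\mathcal L(\sigma\epsilon-\sqrt nDk)$. We now carry out the analysis for the square-root loss.

\section{Finite-sample Estimation and Prediction Error Analysis}\label{sec:reg}

Throughout this section, $\cP$ is a finite convex function with $\cP(\beta)>\cP(0)=0$ for $\beta\ne0$. Let $\widehat\beta$ be the minimizer of \eqref{est} of least norm. Let $\widehat z$ be the least-norm element of $\partial\cP(\widehat\beta)$ whose negative is a subgradient of the loss at $\widehat\beta$. When the residual is nonzero,
\[
\widehat z=\frac{X^\top(y-X\widehat\beta)}{\sqrt n\,\|y-X\widehat\beta\|}.
\]

\begin{assumption}\label{a1}
The design is $X=\sqrt n\,DO$, where $D\in\R^{n\times p}$ is fixed and $O$ is a Haar matrix. The noise $\epsilon\sim N(0,I_n)$ is independent of $O$.
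\end{assumption}

\begin{assumption}\label{a2}
Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $XX^\top/n=DD^\top$, with mean $\bar\ell$. For a constant $K\ge2$,
\[
K^{-1}\le n/p\le K,\qquad\max_i\ell_i\le K,\qquad\frac1n\sum_i(\ell_i-\bar\ell)^2\ge K^{-1}.
\]
\end{assumption}

Every design whose law is invariant under right rotations satisfies Assumption~\ref{a1} conditionally on $XX^\top$. A design $X\Sigma^{1/2}$ with $\Sigma\succ0$ reduces to this case, with coefficients $\Sigma^{1/2}\beta^0$ and penalty $\cP(\Sigma^{-1/2}\,\cdot)$. Assumption~\ref{a2} puts no lower bound on individual eigenvalues, but it implies $\bar\ell\ge K^{-2}$.

For $\tau,t>0$, consider the denoising error
\[
h(u):=\Prox_{t\cP}(\beta^0+\tau u)-\beta^0,\qquad u\text{ uniform on }\mathbb S^{p-1}.
\]
With $r_i:=\sigma^2/n+\tau'^2\ell_i/p$, we impose five equations on $(\tau,\tau',t,\gamma,\vartheta)$:
\begin{gather}
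\E\ip u{h(u)}=\vartheta\tau,\qquad\E\|h(u)\|^2=\vartheta^2\tau^2+(1-\vartheta)^2\tau'^2,\label{se1}\\
\frac1p\sum_i\frac{\ell_i}{\ell_i+\gamma}=\vartheta,\qquad
\sum_i\frac{\ell_ir_i}{(\ell_i+\gamma)^2}=\vartheta^2(\tau^2+\tau'^2),\qquad
\sum_i\frac{r_i}{(\ell_i+\gamma)^2}=\frac{\vartheta^2t^2}{(1-\vartheta)^2}.\label{se2}
\end{gather}
The penalty enters only \eqref{se1}, and the spectrum enters only \eqref{se2}. The first four equations have the form of the state evolution fixed point of \citet{vamp}. The fifth reflects the square-root loss.

\begin{assumption}\label{a3}
System \eqref{se1}--\eqref{se2} has a solution for which $\tau/\sigma$, $\tau'/\sigma$, $t/\sigma$, $\gamma$, $\vartheta$ and $1-\vartheta$ lie in $[K^{-1},K]$.
\end{assumption}

For such a solution, define
\[
R_{\rm est}^2:=\E\|h(u)\|^2,\qquad
R_{\rm pred}^2:=\sum_i\frac{\sigma^2\ell_i^2/n+\gamma^2\tau'^2\ell_i/p}{(\ell_i+\gamma)^2},\qquad
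R_{\rm res}^2:=\sum_i\frac{\gamma^2r_i}{(\ell_i+\gamma)^2}.
\]
Each of $R_{\rm est},R_{\rm pred},R_{\rm res}$ is of order $\sigma$. In the rest of this section, $c$ and $C$ denote positive constants that depend only on $K$, as do the constants in $O(\cdot)$. We first solve the auxiliary problem, allowing a small shift $\zeta$ of $\beta^0$.

\begin{lemma}\label{lem:stab}
Suppose that Assumptions~\ref{a2}--\ref{a3} hold with $\sigma=1$. There is $\delta_0>0$, depending only on $K$, such that the following holds whenever $\|\zeta\|\le\delta\le\delta_0$. Let $\xi\sim N(0,I_n/n)$ be independent of $(u,v)$, and let
\begin{equation}\label{Freg}
F(h,k)=\cP(\beta^0+\zeta+h)+\|\xi-Dk\|.
\end{equation}
With probability at least $1-Ce^{-cp\delta^2}$, every KKT pair of $(F,\cK_{u,v})$ satisfies
\[
\|h+tz-\tau u\|+\big|\|h\|-R_{\rm est}\big|+\big|\|Dk\|-R_{\rm pred}\big|+\big|\|\xi-Dk\|-R_{\rm res}\big|\le C\delta .
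\]
\end{lemma}

\begin{proof}
Firstly, we construct an approximate solution. Put $w_*:=\gamma(DD^\top+\gamma I)^{-1}(\xi-\tau'Dv)$ and
\[
h_*:=h(u)-\zeta,\qquad z_*:=\frac{\tau u-h(u)}t,\qquad k_*:=\tau'v+\frac{D^\top w_*}\gamma,\qquad z'_*:=-\frac{D^\top w_*}{\|w_*\|}.
\]
Then $\xi-Dk_*=w_*$, so the resulting pair $\pi_*=(\theta_*,\eta_*)$ satisfies $\eta_*\in\partial F(\theta_*)$. The covariance of $\xi-\tau'Dv$ is $I/n+\tau'^2DD^\top/p$. Hence \eqref{se2} gives
\[
\E\ip v{k_*}=(1-\vartheta)\tau',\qquad\E\|k_*-\tau'v\|^2=\vartheta^2(\tau^2+\tau'^2),\qquad
\E\|w_*\|^2=R_{\rm res}^2=\Big(\frac{\gamma\vartheta t}{1-\vartheta}\Big)^2,
\]
and $\E\|Dk_*\|^2=R_{\rm pred}^2$. We work on the event that these four random quantities, the two in \eqref{se1}, and the entries of the Gram matrix of $(\xi,Dv,w_*)$ are all within $\delta$ of their means. By \eqref{conc} and the comment following it, this event has the stated probability.

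Let $e_*$ and $e'_*$ be the directions of $P_u^\perp h(u)$ and $P_v^\perp k_*$. Let $\pi^\circ=(\theta^\circ,\eta^\circ)$ be the pair \eqref{Nplus} with these directions and with
\[
a_*=\vartheta\tau,\qquad b_*=(1-\vartheta)\tau',\qquad\nu_*=(1-\vartheta)\tau/t,\qquad\mu_*=(1-\vartheta)\tau'/t .
\]
On our event, $h(u)=a_*u+b_*e_*+O(\delta)$ and $k_*=a_*e'_*+b_*v+O(\delta)$. Substituting into $z_*$ and into $z'_*=-\gamma(k_*-\tau'v)/\|w_*\|$ gives $\|\pi_*-\pi^\circ\|\le C\delta$.

Secondly, we record a linear independence property. With $g_i:=\gamma/(\ell_i+\gamma)$,
\[
\E\|x_1\xi+x_2Dv+x_3w_*\|^2=\frac1n\sum_i(x_1+x_3g_i)^2+\frac1p\sum_i\ell_i(x_2-\tau'x_3g_i)^2,\qquad x\in\R^3 .
\]
Since $|g_i-g_j|\ge c|\ell_i-\ell_j|$, Assumption~\ref{a2} shows that the first sum is at least $c(x_1^2+x_3^2)$. The second is nonnegative and at least $cx_2^2-Cx_3^2$. Thus the mean Gram matrix is at least $cI$, and for small $\delta_0$ the same holds for the Gram matrix itself. As $De'_*=(\xi-w_*-\ip v{k_*}Dv)/\|P_v^\perp k_*\|$, we conclude that
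\begin{equation}\label{indep}
|x_1|+|x_2|\le C\|x_1De'_*+x_2Dv+x_3w_*\|,\qquad x\in\R^3 .
\end{equation}

Thirdly, let $\pi$ be any KKT pair, and put $d:=\|\pi-\pi^\circ\|$ and $w:=\xi-Dk$. Then $z'=-D^\top\bar w$ for a subgradient $\bar w$ of $\|\cdot\|$ at $w$. With $\bar w_*:=w_*/\|w_*\|$, the monotonicity of $\partial\cP$ gives
\[
\ip{\theta-\theta_*}{\eta-\eta_*}\ge\ip{w-w_*}{\bar w-\bar w_*}\ge\tfrac12(\|w\|+\|w_*\|)\,\|\bar w-\bar w_*\|^2 .
\]
Replacing $\pi_*$ by $\pi^\circ$ changes the left side by at most $C\delta(d+\delta)$. By \eqref{anti},
\begin{equation}\label{three}
\tfrac12(\|w\|+\|w_*\|)\,\|\bar w-\bar w_*\|^2+\ip\theta{\eta^\circ}+\ip{\theta^\circ}\eta\le C\delta(d+\delta),
\end{equation}
and all three terms on the left are nonnegative. Put $\varrho^2:=(1+d)\delta(d+\delta)$, so that $\delta\le\varrho$. Since $\|w_*\|\ge c$ and $\|w\|\le C(1+d)$, the first term yields
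\begin{equation}\label{lossinfo}
\|z'-z'_*\|\le C\varrho,\qquad\operatorname{dist}\big(D(k-k_*),\R w_*\big)\le\|w\|\,\|\bar w-\bar w_*\|\le C\varrho .
\end{equation}

Fourthly, put $a=\ip uh$, $b=\ip vk$, $\nu=\ip uz$ and $\mu=\ip v{z'}$. The other two terms in \eqref{three} are
\begin{align*}
\ip\theta{\eta^\circ}&=\nu_*\big(a-\ip{e'_*}k\big)+\mu_*\big(b-\ip{e_*}h\big),\\
\ip{\theta^\circ}\eta&=a_*\big(\nu+\ip{e'_*}{z'}\big)+b_*\big(\mu+\ip{e_*}z\big),
\end{align*}
where each bracket is nonnegative because $\theta,\eta\in\cK_{u,v}$. From $\|P_v^\perp k\|\le a$ we get
\[
\|P_v^\perp k-ae'_*\|^2\le2a\big(a-\ip{e'_*}k\big)\le C\varrho^2 .
\]
The other three brackets are treated in the same way, and so
\begin{equation}\label{nearplane}
\theta=(au+be_*,\ ae'_*+bv)+O(\varrho),\qquad\eta=(\nu u-\mu e_*,\ \mu v-\nu e'_*)+O(\varrho).
\end{equation}
The first bound in \eqref{lossinfo} now gives $|\mu-\mu_*|+|\nu-\nu_*|\le C\varrho$. The second, together with \eqref{indep}, gives $|a-a_*|+|b-b_*|\le C\varrho$. By \eqref{nearplane}, $d\le C\varrho$, that is,
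\[
d^2\le C(1+d)\delta(d+\delta).
\]
For small $\delta_0$, the term $C\delta d^2$ can be absorbed on the left, and we obtain $d\le C\delta$. Hence $\|\pi-\pi_*\|\le C\delta$. The claim holds for $\pi_*$ by construction, and therefore for $\pi$.
\end{proof}

To state the main result of this section, let
\[
B:=1+\sigma^{-1}\sup\{\|\beta\|\mid\cP(\beta)\le\cP(\beta^0)+2\sigma\}.
\]
This crude a priori bound is finite, and it affects the rates only through $\log B$.

\begin{theorem}[Error Characterization]\label{thm:reg}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. Let $G:\R^p\to\R$ be $1$-Lipschitz and let $\delta\in(0,1]$. With probability at least $1-C\sqrt{pB}\,e^{-cp\delta^2}$, each of
\begin{gather*}
\big|G(\widehat\beta+t\widehat z-\beta^0)-\E\,G(\tau u)\big|,\qquad\big|\|\widehat\beta-\beta^0\|-R_{\rm est}\big|,\\
\Big|\frac{\|X(\widehat\beta-\beta^0)\|}{\sqrt n}-R_{\rm pred}\Big|,\qquad
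\Big|\frac{\|y-X\widehat\beta\|}{\sqrt n}-R_{\rm res}\Big|
\end{gather*}
is at most $\sigma\delta$.
\end{theorem}

\begin{proof}
Replacing $\beta^0$ by $\beta^0/\sigma$ and $\cP$ by $\cP(\sigma\,\cdot)/\sigma$, we may assume $\sigma=1$. We may also assume $\delta\ge C_0/\sqrt p$ for a large constant $C_0$, since the claim is otherwise trivial. Let $\mathcal E$ be the event that one of the four bounds fails and $\|\widehat\beta-\beta^0\|\le2(B-1)$. By optimality, $\cP(\widehat\beta)\le\cP(\beta^0)+\|\epsilon\|/\sqrt n$, so the last condition fails with probability at most $e^{-n/2}$. It remains to bound $\PP(\mathcal E)$.

Firstly, we deal with the sine. We have $\widehat z\ne0$ almost surely, because $\widehat z=0$ forces $\widehat\beta=0$ and $X^\top y=0$. Let $\zeta$ be uniform on the sphere of radius $p^{-1/2}$ and independent of $(O,y)$. By Markov's inequality, $\|P^\perp_{\widehat z}\zeta\|\ge1/(2\sqrt p)$ with conditional probability at least $1/2$. In that case, one of the two vectors $P^\perp_{\widehat z}(\widehat\beta-\beta^0\pm\zeta)$ has norm at least $1/(2\sqrt p)$. By symmetry,
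\[
\PP(\mathcal E)\le4\,\PP(\mathcal E'),\qquad
\mathcal E':=\mathcal E\cap\Big\{\sin(\widehat\beta-\beta^0-\zeta,\widehat z)\ge\frac1{4B\sqrt p}\Big\}.
\]

Secondly, we move the shift into the model. Let $\PP_1$ be the law of $(O,y,\zeta)$ when $y=X(\beta^0+\zeta)+\epsilon$. The second moment of $d\PP/d\PP_1$ under $\PP_1$ is $\E\exp(\|X\zeta\|^2)\le e^{K^2}$. The Cauchy--Schwarz inequality gives $\PP(\mathcal E')\le C\,\PP_1(\mathcal E')^{1/2}$.

Thirdly, we apply the comparison. Under $\PP_1$, condition on $\zeta$ and $\xi:=\epsilon/\sqrt n$. Problem \eqref{est} is then \eqref{PO} with the objective \eqref{Freg}. Take the anchor $\theta_0=(-2(\beta^0+\zeta),0)$. On $\cK_O$, the function $\|\theta-\theta_0\|^2$ equals $2\|\beta^0+\zeta+h\|^2$ plus a constant. The selected pair therefore has $\widehat h=\widehat\beta-\beta^0-\zeta$ and multiplier $\widehat z$. Moreover,
\[
X(\widehat\beta-\beta^0)/\sqrt n=D\widehat k+DO\zeta,\qquad(y-X\widehat\beta)/\sqrt n=\xi-D\widehat k .
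\]
For large $C_0$, the event $\mathcal E'$ thus implies $\widehat\pi\in\mathcal S_\xi$, where $\mathcal S_\xi$ is the set of pairs for which one of
\[
|G(h+tz)-\E\,G(\tau u)|,\quad\big|\|h\|-R_{\rm est}\big|,\quad\big|\|Dk\|-R_{\rm pred}\big|,\quad\big|\|\xi-Dk\|-R_{\rm res}\big|
\]
exceeds $\delta/2$. Apply Theorem~\ref{thm:main} to the indicator of $\mathcal S_\xi$ and average over $(\zeta,\xi)$. This gives
\[
\PP_1(\mathcal E')\le4B\sqrt p\,\sqrt{2\pi p}\;\PP(\widetilde\pi\in\mathcal S_\xi)\le CpB\,e^{-cp\delta^2}.
\]
The last step uses Lemma~\ref{lem:stab} with a small constant multiple of $\delta$, and \eqref{conc} for $G(\tau u)$. Combining the three steps completes the proof.
\end{proof}

Note that $\widehat\beta=\Prox_{t\cP}(\widehat\beta+t\widehat z)$ and that the proximal mapping is nonexpansive. Theorem~\ref{thm:reg} therefore determines every $1$-Lipschitz statistic of $\widehat\beta$ up to an error of order $\sigma\sqrt{\log(pB)/p}$.

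\medskip\noindent\textit{Least-squares case.}
The theorem also holds for the loss $\|y-X\beta\|^2/(2\sigma n)$, with the last equation of \eqref{se2} replaced by $\gamma\vartheta t=(1-\vartheta)\sigma$. In Lemma~\ref{lem:stab} one then takes $z'_*=-D^\top w_*$, which is again $\mu_*v-\nu_*e'_*+O(\delta)$. The first term in \eqref{three} becomes $\|D(k-k_*)\|^2$, which bounds both $\|z'-z'_*\|$ and the distance in \eqref{lossinfo} by $C\varrho$. The remaining steps are unchanged.

\section{Noise-Level-Free Tuning of the Clustered Lasso Penalty}\label{sec:srcl}

We now verify Assumption~\ref{a3} for the penalty \eqref{cl}. We use the scaling $\lambda_2=O(\lambda_1/p)$ from the experiments of \citet{wang}, and we allow the number $s$ of nonzero coefficients to be proportional to $n$. The conditions on the tuning parameters do not involve $\sigma$.

\begin{theorem}\label{thm:srcl}
Suppose that Assumption~\ref{a2} holds and that $\cP$ is given by \eqref{cl} with $\lambda_2\ge0$. There are constants $L_0\ge1$ and $c_0>0$, depending only on $K$, with the following property. Let $L\ge L_0$ and
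\begin{equation}\label{tuning}
\lambda_1\ge\frac{L_0}{\sqrt n},\qquad\Lambda:=\lambda_1+p\lambda_2\le\frac L{\sqrt n},\qquad s\le\frac{c_0n}{L^2}.
\end{equation}
Then, for $p\ge p_0(K,L)$ and every $\sigma>0$, Assumption~\ref{a3} holds with a constant that depends only on $K$ and $L$.
\end{theorem}

\begin{proof}
By homogeneity, we may take $\sigma=1$. We construct a continuous map of a square into itself whose fixed points solve the system.

Firstly, let $0<\vartheta\le\vartheta_0:=1/(2K^4)$ and $0\le\tau'\le1$. At most $p$ of the $\ell_i$ are nonzero, and $\ell_{\rm av}:=p^{-1}\sum_i\ell_i$ lies in $[K^{-3},K]$. The first equation of \eqref{se2} therefore has a unique root $\gamma\ge K$, and $\vartheta\gamma\in[\ell_{\rm av}/2,\ell_{\rm av}]$. The second equation reads
\[
\vartheta^2\tau^2=\frac1n\sum_i\frac{\ell_i}{(\ell_i+\gamma)^2}+\tau'^2\Big[\frac1p\sum_i\frac{\ell_i^2}{(\ell_i+\gamma)^2}-\vartheta^2\Big].
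\]
The bracket is nonnegative by the Cauchy--Schwarz inequality, and it is at most $K^2/\gamma^2$. The first sum here and the sum in the third equation are both of order $\gamma^{-2}$. Hence \eqref{se2} determines $(\tau,t)$ continuously from $(\vartheta,\tau')$, with values in a square $[K_1^{-1},K_1]^2$, where $K_1$ depends only on $K$.

Secondly, let $(\tau,t)$ lie in this square. Every subgradient of $\cP$ has entries bounded by $\Lambda$. The set $\partial\cP(\beta^0)$ contains all vectors with entries
\[
z_j=\lambda_1\varsigma_j+\lambda_2\sum_i\operatorname{sign}(\beta^0_j-\beta^0_i),\qquad\varsigma_j\in\partial|\cdot|(\beta^0_j).
\]
For small $c_0$, \eqref{tuning} gives $\lambda_2s\le\lambda_1/2$, so the entries outside the support can be chosen freely in $[-\lambda_1/2,\lambda_1/2]$. Since $\Prox_{t\cP}(\beta^0+tz)=\beta^0$ for every such $z$, we have $\|h(u)\|\le\|\tau u-tz\|$. Using $(x-\lambda)_+\le x^2/(4\lambda)$ and $\E u_1^4\le3/p^2$, we obtain
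\[
\E\|h(u)\|^2\le2s\Big(\frac{\tau^2}p+t^2\Lambda^2\Big)+\frac{3\tau^4}{4pt^2\lambda_1^2}\le C\big(c_0+L_0^{-2}\big),
\]
with $C$ depending only on $K$. Equations \eqref{se1} are equivalent to
\[
\vartheta=\E\ip u{h(u)}/\tau,\qquad(1-\vartheta)^2\tau'^2=\E\|h(u)-\vartheta\tau u\|^2 .
\]
For small $c_0$ and large $L_0$, they define $\vartheta\le\vartheta_0$ and $\tau'\in[0,1]$ continuously.

Thirdly, we bound these two numbers from below. We have $\|h(u)-\tau u\|_\infty\le t\Lambda$. Together with firm nonexpansiveness, this gives
\[
4\vartheta\tau^2=\E\ip{2\tau u}{h(u)-h(-u)}\ge\E\|h(u)-h(-u)\|^2\ge4p\,\E(\tau|u_1|-t\Lambda)_+^2 .
\]
The same entrywise bound gives $\tau'^2\ge p\,\E(\tau|u_1|/2-t\Lambda)_+^2$. Now $\sqrt p\,\Lambda\le L\sqrt K$, and $\sqrt p\,u_1$ converges in law to a standard normal variable. For $p\ge p_0(K,L)$, both $\vartheta$ and $\tau'$ are therefore at least a positive constant depending only on $K$ and $L$.

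The composite map $(\tau,t)\mapsto(\vartheta,\tau')\mapsto(\tau,t)$ has a fixed point by Brouwer's theorem. The bounds above, together with $K\le\gamma\le K/\vartheta$, give Assumption~\ref{a3}.
\end{proof}

Combining Theorems~\ref{thm:reg} and~\ref{thm:srcl} gives the following description of SRCL.

\begin{corollary}\label{cor:srcl}
Suppose that Assumption~\ref{a1} and the conditions of Theorem~\ref{thm:srcl} hold, and that $\|\beta^0\|_1\le\sigma p^L$. There are $C$ and $p_1$, depending only on $K$ and $L$, such that for $p\ge p_1$, with probability at least $1-1/p$,
\[
\Big|\frac{\|\widehat\beta-\beta^0\|}{R_{\rm est}}-1\Big|+\Big|\frac{\|X(\widehat\beta-\beta^0)\|}{\sqrt n\,R_{\rm pred}}-1\Big|\le C\sqrt{\frac{\log p}n}
\]
and
\[
\|\widehat\beta-\beta^0\|_\infty\le\widehat r:=C\,\frac{\|y-X\widehat\beta\|}{\sqrt n}\sqrt{\frac{\log p}n}\le C^2\sigma\sqrt{\frac{\log p}n}.
\]
Suppose also that the distinct elements of $\{0,\beta^0_1,\dots,\beta^0_p\}$ are more than $4C^2\sigma\sqrt{(\log p)/n}$ apart. Then, on the same event, $\beta^0_j=0$ if and only if $|\widehat\beta_j|\le\widehat r$, and $\beta^0_i=\beta^0_j$ if and only if $|\widehat\beta_i-\widehat\beta_j|\le2\widehat r$.
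\end{corollary}

\begin{proof}
Since $\lambda_1\|\beta\|\le\cP(\beta)\le\Lambda\|\beta\|_1$, we have $B\le1+Lp^L+2\sqrt n$. Apply Theorem~\ref{thm:reg} with $G=\|\cdot\|_\infty$ and with $\delta$ a large multiple of $\sqrt{(\log p)/n}$. The three quantities $R$ are of order $\sigma$. This gives the first bound and shows that $\|y-X\widehat\beta\|/\sqrt n$ is of order $\sigma$. Since $\E\|u\|_\infty\le\sqrt{2\log(2p)/p}$ and $\|\widehat z\|_\infty\le\Lambda$,
\[
\|\widehat\beta-\beta^0\|_\infty\le\tau\sqrt{2\log(2p)/p}+t\Lambda+\sigma\delta,
\]
which gives the second bound. The last assertion follows from the triangle inequality.
\end{proof}

In this regime $\|\widehat\beta-\beta^0\|$ is of order $\sigma$. An argument through the Euclidean error would therefore need gaps of order $\sigma$, larger than those above by a factor $\sqrt{n/\log p}$.

\section{Conclusion}\label{sec:con}

In this paper, we showed that a random rotation in any convex program can be compared with two second-order cone constraints built from two random directions. The comparison concerns the whole law of the solution and comes from an exact identity. It gave finite-sample error formulas for nonseparable convex penalties under rotation-invariant designs. For SRCL, it gave the estimation and prediction errors, an entrywise bound, and a rule that recovers the support and the clusters without knowledge of the noise level.

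Several questions remain. For a general penalty, Theorem~\ref{thm:reg} assumes that the scalar system has a nondegenerate solution, and we verified this only for the clustered Lasso penalty under \eqref{tuning}. Our analysis of the auxiliary problem does not cover flat spectra or interpolating solutions, although Theorem~\ref{thm:main} applies to both. Finally, one half of Gordon's inequality holds without convexity, and we do not know whether \eqref{PO} and \eqref{AO} admit such a one-sided comparison.

\end{document}
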